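\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title[Inverse stability, uniformly in the width]{Typical deep neural networks are inverse stable, uniformly in the width}
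\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An irreducible tanh network is determined by the function it represents, but the known proofs do not say how the stability of this reconstruction depends on the size of the network. We show that, in high dimension, it is typically independent of the width. Take any network of fixed depth with hidden widths proportional to the input dimension, bounded spectral norms and mean preactivations, and output weights of order one. Perturb its hidden weights by Gaussian noise of an arbitrarily small, fixed relative size. We prove that, with high probability, the distance from its parameters to those of \emph{every} bounded network of the same architecture is, up to permutations and signs, at most a constant times the $\rmL^2$ distance between the two functions. The constant does not depend on the width. One proof covers tanh, the logistic sigmoid, arctan, erf, softplus, SiLU and GELU. Its key step is the construction of input directions that move a single neuron of a given layer and are almost invisible to the earlier layers of every bounded network. We deduce a width-independent lower bound for the Fisher metric, a curvature bound for the manifold of networks, and a quantitative basin of convergence for natural gradient descent.

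\bigskip\noindent
\textsc{Keywords.} Deep neural networks, Neuromanifold, Inverse stability, Smoothed analysis, Natural gradient descent

\smallskip\noindent
\textsc{MSC 2020.} 68T07 (primary); 58D15, 60H07, 65K10 (secondary)
\end{abstract}
\maketitle

\section{Introduction and main result}

Bioli, Gonnella, Marcati and Pichi \cite{BGMP} proved that irreducible shallow tanh networks form an embedded submanifold of Sobolev spaces. Their aim was to study natural gradient descent (NGD) with the tools of optimization on manifolds. Their key step is an inverse stability theorem: networks that converge to an irreducible network of the same width have bounded parameters. To analyze an algorithm on a large network, one needs such statements with constants. How close must two functions be before their parameters are close? How small can the Riemannian metric be, and how large is a chart? A compactness argument allows all these quantities to deteriorate arbitrarily fast with the number of neurons.

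We answer these questions for networks of any fixed depth whose widths are proportional to the input dimension. Theorem~\ref{thm:main} states that, at a typical network, the inverse of the realization map satisfies a Lipschitz estimate with a constant that does not depend on the width. The estimate is global: the competing network is only assumed to be bounded, and it may be reducible and far away in parameter space. The word ``typical'' is meant in the sense of smoothed analysis. The network is a small random perturbation of an arbitrary one, which may be sparse, structured, or the result of training.

The proof has three ingredients. (i) For each neuron of the typical network, we construct a vector field on the input space, called a \emph{probe}. Along it, this neuron moves at a speed of order one and the other neurons of its layer almost stand still. So does each neuron in the earlier layers of \emph{every} bounded network. This is the key step. (ii) Along a probe of the last hidden layer, the high derivatives of any bounded deep network are therefore those of a shallow network of one variable. We compare the two networks on these lines, and use Gaussian isoperimetry to turn the resulting pointwise matchings of neurons into one permutation. (iii) We remove the last layer and repeat. Each error along the way is bounded by a small multiple of the parameter distance itself, so it can be absorbed at the end.

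Theorems~\ref{thm:manifold} and~\ref{thm:ngd} draw the consequences for the geometry of the set of networks and for NGD. The results thus concern the three directions left open in \cite{BGMP}: depth, other activations, and Riemannian optimization.

\subsection{Main result}
The input $x$ is uniformly distributed on $\Omega=(-1,1)^d$, and $\E$ and $\|\cdot\|_2$ refer to this probability measure. Everything also holds for a standard Gaussian input. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices and tensors.

\begin{definition}\label{def:activation}
An activation $\sigma:\R\to\R$ is \emph{admissible} if the following holds:
\begin{enumerate}[(i)]
\item $\sigma'$ extends to a bounded holomorphic function on a strip around $\R$;
\item either $\sigma-\sigma(0)$ is odd (\emph{sigmoidal type}), or $\sigma(t)-\sigma(-t)=t$ (\emph{rectifier type});
\item $\sigma'''$ is integrable, its Fourier transform $\varphi(\omega)$ is nonzero for all large $\omega$, and $\sup_{\lambda\ge\lambda_0}|\varphi(\lambda\omega)/\varphi(\omega)|\to0$ as $\omega\to+\infty$, for every $\lambda_0>1$.
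\end{enumerate}
\end{definition}

\begin{remark}
The following activations are admissible. We list $\varphi$ up to a constant factor.
\[
\begin{array}{ll@{\qquad}ll}
\tanh & \omega^3/\sinh(\pi\omega/2) & \text{softplus} & \omega^2/\sinh(\pi\omega)\\
\text{logistic} & \omega^3/\sinh(\pi\omega) & \text{SiLU} & \omega^3\cosh(\pi\omega)/\sinh^2(\pi\omega)\\
\arctan & \omega^2e^{-|\omega|} & \text{GELU} & \omega(1+\omega^2)e^{-\omega^2/2}\\
\erf & \omega^2e^{-\omega^2/4} & &
\end{array}
\]
\end{remark}

\begin{definition}\label{def:network}
Write $\bar f=f-\E f$. A \emph{network} with $L$ hidden layers, widths $n_0=d,n_1,\dots,n_L$ and output dimension $d'$ is given by $h^0=x$ and
\[
z^\ell=W^\ell\bar h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell)\quad(1\le\ell\le L),\qquad u_\vt=A\bar h^L+s.
\]
Its parameter vector is $\vt=(W^1,b^1,\dots,W^L,b^L,A,s)\in\R^N$, and the \emph{realization map} is $\rho(\vt)=u_\vt$. With $a_j$ denoting the columns of $A$, the set of \emph{$R$-bounded} parameters is the convex set
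\[
\B_R=\bigl\{\vt:\ \|W^\ell\|_\op\le R,\ |b^\ell_i|\le R,\ |a_j|\le R\ \text{ for all }\ell,i,j\bigr\}.
\]
\end{definition}

The centering is only a choice of coordinates for the biases. Here $b^\ell=\E z^\ell$, and the usual bias is $b^\ell-W^\ell\E h^{\ell-1}$. The weights and the set of represented functions are the usual ones.

\begin{definition}\label{def:group}
A \emph{sign change} of a hidden neuron negates its incoming weights and its bias. For the sigmoidal type it also negates its outgoing weights. The group $G$ is generated by the permutations of neurons within each hidden layer, together with the sign changes in all hidden layers (sigmoidal type) or in the last hidden layer (rectifier type). We set
\[
d_G(\theta,\tilde\theta)=\min_{g\in G}|g\cdot\tilde\theta-\theta|.
\]
\end{definition}

The group $G$ acts by linear isometries and preserves $\B_R$. Permutations and sigmoidal sign changes also preserve the realization, and we call their compositions \emph{exact symmetries}.

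\begin{definition}\label{def:smoothed}
Let $K\ge1$ and let $n/K\le n_\ell\le Kn$ for $0\le\ell\le L$; the output dimension is arbitrary. Take any parameter vector in $\B_K$, with weights $W_0^\ell$, such that $|a_j|\ge1/K$ for all $j$, and take any $\varsigma\in[1/K,1]$. The \emph{smoothed network} $\theta$ is obtained by replacing $W_0^\ell$ with
\[
W^\ell=W_0^\ell+\varsigma\,\Gamma^\ell,\qquad 1\le\ell\le L,
\]
where all entries of the matrices $\Gamma^\ell$ are independent, with law $\mathcal N(0,1/n_{\ell-1})$. We put $\Lambda=1+\|A\|_\op$.
\end{definition}

The choice $W_0^\ell=0$ gives the usual Gaussian random network. The quantity $\Lambda$ is of order $\sqrt n$ for a scalar output. It is of order one if, for instance, $d'$ is proportional to $n$ and $A$ is a normalized Gaussian matrix.

In the three theorems below, $\sigma$ is admissible and $R\ge2K+3$. The positive constants $n_*$, $c$, $C$ depend only on $\sigma$, $L$, $K$, $R$. The first theorem is the main one, and the other two are deduced from it.

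\begin{theorem}[Inverse stability, uniformly in the width]\label{thm:main}
Let $\theta$ be a smoothed network with $n\ge n_*$. With probability at least $1-n^{-K}$,
\begin{equation}\label{eq:main}
d_G(\theta,\tilde\theta)\le C\,\|u_{\tilde\theta}-u_\theta\|_2\qquad\text{for all }\tilde\theta\in\B_R.
\end{equation}
\end{theorem}

\begin{remark}
For $s=0$, both $|\theta|$ and $\|u_\theta\|_2$ are of order $\sqrt n$. Hence a relative error $\varepsilon$ in the function forces a relative error $O(\varepsilon)$ in the weights of every layer, for all $\varepsilon$ and however wide the network is. The theorem also shows that smoothed networks are incompressible. A bounded network with $k$ fewer neurons in some hidden layer, padded with zeros, is at distance at least $c\sqrt k$ from $u_\theta$.
\end{remark}

\begin{remark}
In the other direction, $\|u_{\tilde\theta}-u_\theta\|_2\le C\Lambda|\tilde\theta-\theta|$, see \eqref{eq:forward}. If $\Lambda$ is bounded, Lemma~\ref{lem:signs} shows that exact symmetries suffice in \eqref{eq:main}. The $\rmL^2$ error and the parameter distance modulo exact symmetries are then equivalent on all of $\B_R$. Some bound on $\tilde\theta$ is necessary: setting $a_1=0$ changes the function by $O(1)$ and leaves the incoming weights of that neuron free.
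\end{remark}

\begin{theorem}[Quantitative manifold structure]\label{thm:manifold}
On the event of Theorem~\ref{thm:main}, the following hold:
\begin{enumerate}[(i)]
\item If $|\vt-\theta|\le c/\Lambda$, the Gram (Fisher) matrix $\D\rho(\vt)^*\D\rho(\vt)$ has all its eigenvalues in $[c,C\Lambda^2]$.
\item The set $\{u_\vt:\vt\in\B_R,\ \|u_\vt-u_\theta\|_2<c/\Lambda\}$ is a smooth embedded submanifold of $\rmL^2$ of dimension $N$. Its second fundamental form has norm at most $C\Lambda$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence of natural gradient descent]\label{thm:ngd}
On the same event, let $f\in\rmL^2$ satisfy $\|f-u_\theta\|_2\le c/\Lambda$. Then $f$ has a unique best approximation $u_*$ in $\rho(\B_R)$. For every $\vt_0\in\B_R$ with $\|u_{\vt_0}-f\|_2\le c/\Lambda$, the iteration
\[
\vt_{k+1}=\vt_k-(J_k^*J_k)^{-1}J_k^*(u_{\vt_k}-f),\qquad J_k=\D\rho(\vt_k),
\]
is well defined and converges to a parameter vector $\vt_*$ of $u_*$. The errors $e_k=|\vt_k-\vt_*|$ satisfy
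\[
e_{k+1}\le C\Lambda\bigl(e_k+\|f-u_*\|_2\bigr)e_k\le e_k/2.
\]
\end{theorem}

\begin{remark}
Within $\B_R$, the basin in Theorem~\ref{thm:ngd} is described by the value of the loss alone. For bounded $\Lambda$, the radii in Theorems~\ref{thm:manifold}(i) and~\ref{thm:ngd} are optimal up to a constant, because setting $a_1=0$ makes the Gram matrix singular.
\end{remark}

\subsection{Related work and context}
Exact identifiability of tanh networks is due to Sussmann \cite{Sus} for one hidden layer, and to Fefferman \cite{Fef} and Vla\v{c}i\'c and B\"olcskei \cite{VB} for deep networks. Injectivity of the differential is due to Fukumizu \cite{Fuk} in the shallow case and to Grohs and Tr\"odler \cite{GT} for deep tanh networks. The latter paper also proves stable sampling and local convergence of the Gauss--Newton method on compact sets of irreducible parameters. Inverse stability fails in general \cite{PRV}. It holds for a restricted class of shallow ReLU networks in a Sobolev norm \cite{BEG}, and qualitatively at irreducible shallow tanh networks \cite{BGMP}. The results of \cite{BGMP,GT} cover every irreducible network, which ours do not, but they give no control of the constants in terms of the width. One cannot expect uniform constants in a fixed input dimension, where wide analytic networks are highly compressible \cite{WWZ}.

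Quantitative recovery guarantees for one hidden layer come from tensor methods \cite{JSA,ZSJBD}. The perturbation model is that of Spielman and Teng \cite{ST}, which was applied to tensor decompositions in \cite{BCMV}. For deep networks, \cite{FFKR} recovers products of weight matrices from Hessians, and \cite{Tian} proves that the lowest layer of a ReLU student aligns with its teacher, at a tolerance that decreases with the size of the networks. The Fisher matrix of deep random networks is studied by mean-field methods in \cite{AKO,KAA}. The recovery of the hidden layers at proportional widths is predicted in \cite{BCNPS} by the replica method. We are not aware of an earlier width-independent inverse stability estimate for a smooth activation and more than one hidden layer.

Several ideas in the proof are borrowed. We reduce to shallow networks on lines, as in \cite{BGMP}. Gaussian integration by parts is used as in the score-function method \cite{JSA} and the Malliavin--Stein method \cite{NP}. Behind the probes is the principle that each random layer adds a new, nearly independent Gaussian component, which is familiar from Gaussian equivalence \cite{CKZ}. The Fourier argument in Lemma~\ref{lem:global} is in the spirit of Teicher's proof of identifiability of mixtures \cite{Tei}. The new points are the probes, which work against all bounded competitors, and the estimates of the errors relative to the parameter distance.

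\subsection{Structure of the paper}
Section~\ref{sec:calculus} collects derivative bounds that do not depend on the dimension, and Section~\ref{sec:probes} constructs the probes. In Section~\ref{sec:stability} we prove Theorem~\ref{thm:main}, passing from one line to one layer and then to all layers. Section~\ref{sec:manifold} contains the proofs of Theorems~\ref{thm:manifold} and~\ref{thm:ngd}. A lemma on propagation of smallness is proved in Appendix~\ref{sec:propagation}.

\subsection{Notation}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. We write $x=\sigma_0(y)$ componentwise, with $y\sim\gamma$. Here $\sigma_0(t)=\erf(t/\sqrt2)$ for the cube and $\sigma_0(t)=t$ for a Gaussian input. Both functions satisfy Definition~\ref{def:activation}(i). From now on all functions are functions of $y$, and $\nabla$ is the derivative in $y$. We set $z^0=y$, and in formulas for layer $0$ the symbol $\sigma$ stands for $\sigma_0$. We write $\|F\|_p=(\E|F|^p)^{1/p}$.

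For a matrix $X$, we denote by $|X|_\infty$ the largest modulus of an entry, and by $\row(X)$ and $\col(X)$ the largest Euclidean norm of a row and of a column. The matrix $X_I$ is obtained by setting the columns outside $I$ to zero. The entrywise product is $\odot$.

The constants $c,C$ may change from line to line. They depend only on $\sigma,L,K,R$ and on their subscripts. We always take $n$ large in terms of the constants already chosen, and $o(1)$ refers to $n\to\infty$.

\section{Dimension-free calculus for network realizations}\label{sec:calculus}

Let $\delta Y=\langle y,Y\rangle-\operatorname{div}Y$ be the adjoint of $\nabla$ in $\rmL^2(\gamma)$. On tensor fields it acts on the last slot. We use four standard facts, whose constants do not depend on any dimension. In them, $2\le p<\infty$, and $F$ takes values in a Euclidean space.
\begin{enumerate}[(G1)]
\item $\|F-\E F\|_p\le C_p\|\nabla F\|_p$ \cite[Theorem~2.2]{Pis}.
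\item $\|\delta^kY\|_p\le C_{k,p}\sum_{i\le k}\|\nabla^iY\|_p$ if $Y$ takes values in $(\R^d)^{\otimes k}$ (Meyer's inequality \cite[Theorem~2.5.5]{NP}).
\item Let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$. Then $\|F-\Pi_mF\|_2\le m^{-1/2}\|\nabla F\|_2$. A scalar polynomial $P$ of degree at most $m$ satisfies $\|\nabla^kP\|_2\le m^{k/2}\|P\|_2$ and $\|P\|_4\le3^{m/2}\|P\|_2$ (Hermite expansion and hypercontractivity \cite[Chapter~2]{NP}).
\item The $r$-neighborhood $E^r$ of a Borel set $E$ satisfies $\Phi^{-1}(\gamma(E^r))\ge\Phi^{-1}(\gamma(E))+r$, where $\Phi$ is the standard normal distribution function (Gaussian isoperimetry \cite[Chapter~2]{Led}).
\end{enumerate}

\begin{definition}
A smooth field $M(y)$ of linear maps between Euclidean spaces is \emph{tame} if $|\nabla^k(Mw)(y)|\le C_k|w|$ for all $k\ge0$, all $y$ and all constant vectors $w$. A map $f:\R^d\to\R^m$ is \emph{regular} if its transposed Jacobian $(\nabla f)^\top$ is tame.
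\end{definition}

Vector and tensor fields are viewed as fields of linear maps defined on $\R$.

\begin{lemma}\label{lem:tame}
\begin{enumerate}[(i)]
\item Products, tensor products and derivatives of tame fields are tame.
\item Let $f,g$ be regular maps into $\R^m$, and let $\psi:\R^2\to\R$ be bounded together with all its derivatives. Then $\diag\psi(f,g)$ is tame and $\psi(f,g)$ is regular.
\item For $\vt\in\B_R$, the maps $z^\ell$ and $h^\ell$ are regular. If $f$ is one of them and $X$ is a constant matrix, then for $k\ge1$
\begin{equation}\label{eq:regular}
\|\nabla f\|_\op\le C,\quad|\nabla^k(Xf)|\le C_k|X|,\quad\|X\bar f\|_p\le C_p|X|,\quad\|z_i^\ell\|_p\le C_p.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A field $M:H\to H'$ is tame exactly when each $\nabla^kM:H\to H'\otimes(\R^d)^{\otimes k}$ has bounded operator norm. Up to permutations of tensor factors, $\nabla^k(MM')$ is a sum of $2^k$ operators $(\nabla^iM\otimes\mathrm{Id})\nabla^{k-i}M'$, and $\nabla^k(M\otimes M')$ is a sum of $2^k$ operators $\nabla^iM\otimes\nabla^{k-i}M'$. This gives (i).

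In (ii), each coordinate satisfies $|\nabla^kf_i|+|\nabla^kg_i|\le C_k$ for $k\ge1$. By the chain rule, $|\nabla^k\psi(f_i,g_i)|\le C_k$ for $k\ge0$. Hence
\[
|\nabla^k(\diag\psi(f,g)\,w)|^2=\sum_iw_i^2|\nabla^k\psi(f_i,g_i)|^2\le C_k|w|^2.
\]
Regularity of $\psi(f,g)$ follows from the chain rule and (i).

For (iii), use induction with $(\nabla h^\ell)^\top=(\nabla z^\ell)^\top\diag\sigma'(z^\ell)$ and $(\nabla z^{\ell+1})^\top=(\nabla h^\ell)^\top(W^{\ell+1})^\top$. Then apply the definition to each row of $X$, and use (G1) and $\E z^\ell=b^\ell$.
\end{proof}

A dot denotes the derivative at $t=0$ along $\vt+t\dot\vt$, where $\vt\in\B_R$ and $\dot\vt\in\R^N$. We put
\[
\Delta(y)=|\dot\vt|+\sum_{\ell=1}^L|\dot z^\ell(y)|.
\]

\begin{lemma}\label{lem:dot}
We have $\|\Delta\|_p\le C_p|\dot\vt|$, $|\nabla^k\dot z^\ell|\le C_k\Delta$ and $\|\ddot h^\ell\|_2\le C|\dot\vt|^2$.
\end{lemma}
\begin{proof}
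We have $\dot z^0=0$, $\dot h^\ell_i=\sigma'(z^\ell_i)\dot z^\ell_i$ and
\[
\dot z^{\ell+1}=\dot W^{\ell+1}\bar h^\ell+W^{\ell+1}(\dot h^\ell-\E\dot h^\ell)+\dot b^{\ell+1}.
\]
All derivatives of $\sigma'(z_i^\ell)$ are bounded, so $|\nabla^k\dot h^\ell|\le C_k\sum_{i\le k}|\nabla^i\dot z^\ell|$. The first two claims follow by induction from \eqref{eq:regular} with $X=\dot W^{\ell+1}$. Next, $\ddot h_i^\ell=\sigma''(z_i^\ell)(\dot z_i^\ell)^2+\sigma'(z_i^\ell)\ddot z_i^\ell$ and $\|\ddot z^{\ell+1}\|_2\le2|\dot\vt|\|\dot h^\ell\|_2+R\|\ddot h^\ell\|_2$. The third claim follows from the first with $p=4$.
\end{proof}

Integrating along a segment gives $\|z^\ell(\vt')-z^\ell(\vt)\|_2\le C|\vt'-\vt|$ on $\B_R$. Since $u_{\vt'}-u_\vt=A(\bar h^L(\vt')-\bar h^L(\vt))+(A'-A)\bar h^L(\vt')+s'-s$, we obtain
\begin{equation}\label{eq:forward}
\|u_{\vt'}-u_\vt\|_2\le C(1+\|A\|_\op)\,|\vt'-\vt|\qquad\text{for }\vt,\vt'\in\B_R.
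\end{equation}

We next differentiate a network in directions along which each neuron of its first layers moves slowly. We use the inequalities
\begin{align}
\|X\odot Y\|_\op&\le\row(X)\col(Y),\label{eq:H1}\\
|A(X\odot Y)|&\le\col(A)\col(X)\,|Y|,\label{eq:H2}\\
|X\odot(JY)|&\le\row(X)\,|J|\col(Y).\label{eq:H3}
\end{align}
All three follow from the Cauchy--Schwarz inequality. For \eqref{eq:H1}, which is classical \cite[Section~5.5]{HJ}, apply it to $\sum_{i,j}(w_iX_{ij})(w'_jY_{ij})$. For \eqref{eq:H2}, apply it to the $\ell^1$ norm of each column of $X\odot Y$. For \eqref{eq:H3}, apply it to each entry of $JY$.

Fix a point $y$ and a matrix $V$ with $d$ rows, columns $v_j$, and $\|V\|_\op\le C$. The matrix $V$ is held fixed when $\vt$ varies. For $q\ge1$, define the matrices
\[
(Z_q^m)_{ij}=\nabla^qz_i^m(y)[v_j,\dots,v_j],\qquad(H_q^m)_{ij}=\nabla^qh_i^m(y)[v_j,\dots,v_j].
\]
Then $Z_1^0=V$, $Z_q^0=0$ for $q\ge2$, and Fa\`a di Bruno's formula gives
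\begin{equation}\label{eq:faa}
Z_q^{m+1}=W^{m+1}H_q^m,\qquad H_q^m=\sum\diag\sigma^{(r)}(z^m)\,\bigl(Z^m_{q_1}\odot\dots\odot Z^m_{q_r}\bigr).
\end{equation}
The sum runs over the partitions of a set with $q$ elements, and $q_1,\dots,q_r$ are the sizes of the blocks. Let $e(q)=\lceil q/2\rceil$, which is subadditive.

\begin{lemma}\label{lem:slow}
Let $\vt\in\B_R$, $1\le\ell\le L$ and $\mu=\max_{0\le m<\ell}|Z_1^m|_\infty$. For $0\le m\le\ell$,
\begin{equation}\label{eq:slow}
\begin{gathered}
\|Z_q^m\|_\op\le C_q\mu^{e(q)-1},\qquad|\dot Z_q^m|\le C_q\mu^{e(q)-1}\Delta\qquad(q\ge1),\\
\col(Z_q^m)\le C_q\mu^{e(q)}\qquad(q\ge2).
\end{gathered}
\end{equation}
Moreover, $|Z_1^\ell\odot\dot Z_2^\ell|\le C\mu\Delta$.
\end{lemma}
\begin{proof}
Note that $\mu\le C$. The bounds \eqref{eq:slow} are clear for $m=0$. Assume them for some $m<\ell$, and drop the superscript $m$. Then $|Z_q|_\infty\le C_q\mu^{e(q)}$ for all $q\ge1$. By \eqref{eq:faa}, and since the dot derivative of $W^{m+1}\diag\sigma^{(r)}(z^m)$ has Frobenius norm at most $C_r\Delta$, it suffices to prove \eqref{eq:slow} for each product $Y=Z_{q_1}\odot\dots\odot Z_{q_r}$ in place of $Z_q$. We may assume $r\ge2$.

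If some $q_i\ge2$, we bound that factor by its column norm and the others by their largest entry, and get $\col(Y)\le C_q\mu^{e(q)}$. Otherwise $\col(Y)\le C\mu^{q-1}\le C_q\mu^{e(q)}$.

For the operator norm, the case $q=2$ follows directly from \eqref{eq:H1}. If $q\ge3$, let $q_1$ be the smallest order, so that $q-q_1\ge2$. By \eqref{eq:H1} and the column bound just proved, $\|Y\|_\op\le C_q\mu^{e(q_1)-1}\mu^{e(q-q_1)}$.

In each term of $\dot Y$, we bound the differentiated factor in the Frobenius norm and the others by their largest entry. This gives $|\dot Y|\le C_q\mu^{e(q)-1}\Delta$ and completes the induction.

For the last claim, unroll \eqref{eq:faa} to get $Z_2^\ell=\sum_{m<\ell}J_m(Z_1^m\odot Z_1^m)$, where
\[
J_m=W^\ell\diag\sigma'(z^{\ell-1})\cdots W^{m+2}\diag\sigma'(z^{m+1})\,W^{m+1}\diag\sigma''(z^m).
\]
Here $\|J_m\|_\op\le C$ and $|\dot J_m|\le C\Delta$. The terms $J_m(Z_1^m\odot\dot Z_1^m)$ of $\dot Z_2^\ell$ have Frobenius norm at most $C\mu\Delta$. To the terms $\dot J_m(Z_1^m\odot Z_1^m)$ we apply \eqref{eq:H3}, using $\col(Z_1^m\odot Z_1^m)\le C\mu$.
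\end{proof}

\section{Directions that isolate a neuron}\label{sec:probes}

From now on, $z^\ell$ and $h^\ell$ without an argument belong to the smoothed network $\theta$, unless stated otherwise.

\begin{definition}\label{def:probe}
A \emph{system of probes} for layer $\ell$ is a field $V(y)\in\R^{d\times n_\ell}$, together with a number $\beta\in[c,C]$, with the following properties. We write $v_j$ for the columns of $V$ and $\partial_j=\langle v_j,\nabla\rangle$.
\begin{enumerate}[(P1)]
\item $V$ and $V^\top$ are tame.
\item The function $\nu=\max_{i,j}|\partial_jz_i^\ell-\beta\one_{i=j}|$ satisfies $\|\nu\|_8\le n^{-2/5}$.
\item For every $\vt\in\B_R$, the function $\mu_\vt=\max_{0\le m<\ell}\max_{i,j}|\partial_jz_i^m(\vt)|$ satisfies $\|\mu_\vt\|_8\le n^{-2/5}$.
\end{enumerate}
\end{definition}

The difficulty lies in (P3). The network $\vt$ may be chosen with full knowledge of the noise, so independence is not available. We first record two consequences of (P1) and (P2).

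\begin{lemma}\label{lem:spread}
If layer $\ell$ has a system of probes, then:
\begin{enumerate}[(i)]
\item $\|z_j^\ell\pm z_k^\ell\|_2\ge c$ for $j\ne k$;
\item for every $q\ge3$ and every $j$, we have $|\sigma^{(q)}(z_j^\ell)|\ge c_q$ on a set of measure at least $3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P1) and (G2), $\|\delta v_j\|_2\le C$. By (P2),
\[
\E[(z_j^\ell\pm z_k^\ell)\,\delta v_j]=\E[\partial_jz_j^\ell\pm\partial_jz_k^\ell]=\beta+o(1),
\]
which proves (i). Given $t\in\R$ and $\eta>0$, choose a smooth $\phi$ with $|\phi|\le2\eta$ and $\one_{[t-\eta,t+\eta]}\le\phi'\le1$. Then $\beta\,\E\phi'(z_j^\ell)=\E[\phi(z_j^\ell)\delta v_j]+o(1)$, so
\[
\gamma(|z_j^\ell-t|\le\eta)\le C\eta+o(1).
\]
The analytic function $\sigma^{(q)}$ is not identically zero, because $\sigma'''$ is integrable and nonzero. It therefore has finitely many zeros in each bounded interval. Together with $\|z_j^\ell\|_2\le C$, this proves (ii).
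\end{proof}

\begin{proposition}[Existence of probes]\label{prop:probes}
With probability $1-O(n^{-K-1})$, we have $\theta\in\B_{2K+2}$, and every layer $1\le\ell\le L$ has a system of probes.
\end{proposition}

The probes of layer $\ell+1$ will be random combinations of those of layer $\ell$. Their coefficients depend on $y$ and are chosen so that each new probe is almost a second divergence. Two integrations by parts then express the derivative of any neuron along a new probe through its third derivatives along the old probes, which are small by Lemma~\ref{lem:slow}.

\begin{proof}
Fix $p\ge10L(K+6)$ and put $\epsilon_\ell=n^{-1/2+\ell/(10L)}$, so that $\epsilon_\ell\le n^{-2/5}$. By induction on $\ell$, we construct $V^\ell$, $\beta_\ell$, a regular map $\xi^\ell:\R^d\to\R^{n_\ell}$ and a number $|\alpha_\ell|\le C$. They will depend only on $\Gamma^1,\dots,\Gamma^\ell$, and satisfy (P1) and
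\begin{equation}\label{eq:hyp}
\begin{gathered}
\|\nu\|_p\le\epsilon_\ell,\qquad\|\mu_\vt\|_p\le\epsilon_\ell\quad\text{for all }\vt\in\B_R,\\
\Bigl\|\max_j\bigl(|\delta v_j-\xi_j^\ell|+|\partial_j\xi_j^\ell-\alpha_\ell|+|\partial_jv_j|\bigr)\Bigr\|_p\le\epsilon_\ell.
\end{gathered}
\end{equation}

\emph{Step 1: the use of randomness.} To construct level $\ell+1$, where $\ell\ge0$, we condition on $\Gamma^1,\dots,\Gamma^\ell$ for which the previous steps have succeeded. Let $g_j$ be the rows of $\Gamma=\Gamma^{\ell+1}$. For a field $X(\Gamma,y)$, write $X\prec\epsilon$ if $\E_\Gamma\|X\|_p^p\le(C\epsilon)^p$. Gaussian moment bounds give
\begin{equation}\label{eq:gauss}
\begin{aligned}
\bigl(\E_\Gamma|Mg_j|^p\bigr)^{1/p}&\le Cn^{-1/2}|M|,\\
\bigl(\E_\Gamma|g_i^\top Mg_j-\one_{i=j}\,n_\ell^{-1}\tr M|^p\bigr)^{1/p}&\le Cn^{-1/2}\|M\|_\op
\end{aligned}
\end{equation}
for every linear map $M$ independent of $\Gamma$. If $O(n^2)$ fields satisfy $X\prec\epsilon_\ell$, then Markov's inequality, applied to the sum of the $\|X\|_p^p$, gives
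\begin{equation}\label{eq:markov}
\bigl\|\max|X|\bigr\|_p\le Cn^{(K+3)/p}\epsilon_\ell=o(\epsilon_{\ell+1})
\end{equation}
with probability at least $1-n^{-K-1}$. We always intersect with the event that $\|\Gamma\|_\op\le K+2$ and $|\Gamma|_\infty\le\epsilon_1$, whose complement has probability $O(e^{-n^c})$. In particular, $\theta\in\B_{2K+2}$.

We also use that the average $n_\ell^{-1}\sum_kf_k$ of the coordinates of a regular map has gradient at most $Cn^{-1/2}$. By (G1), it differs from its expectation by at most $Cn^{-1/2}$ in $\rmL^p$.

\emph{Step 2: the first layer.} Put $V^1=(\Gamma^1)^\top$, $\xi^1=\Gamma^1y$, $\alpha_1=1$ and $\beta_1=\varsigma\,\E\sigma_0'(y_1)$. The fields $v_j=g_j$ are constant. We have $\delta v_j=\xi^1_j$, $\partial_j\xi^1_j=|g_j|^2$ and $\mu_\vt=|\Gamma^1|_\infty$. Moreover,
\[
\partial_jz_i^1=(w_i+\varsigma g_i)^\top\diag\sigma_0'(y)\,g_j,
\]
where $w_i$ is a row of $W_0^1$. So \eqref{eq:hyp} follows from Step~1.

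\emph{Step 3: the next layer.} Assume that level $\ell\ge1$ has been constructed, and drop the index $\ell$ from $V,\xi,z,\alpha,\beta$. Define functions of two real variables by
\[
\psi_3(\xi,z)=e^{-\xi^2}\sigma'''(z),\qquad\psi_q=\Bigl(\xi-\alpha\frac{\partial}{\partial\xi}-\beta\frac{\partial}{\partial z}\Bigr)\psi_{q+1}\quad(q=2,1,0).
\]
They are bounded together with all their derivatives. Write $\psi_{q,k}=\psi_q(\xi_k,z_k)$ and $\Psi_q=\diag(\psi_{q,k})_k$. By \eqref{eq:hyp},
\begin{equation}\label{eq:stein}
\delta\bigl(\psi_{q+1,k}\,v_k^{\otimes(q+1)}\bigr)=\psi_{q,k}\,v_k^{\otimes q}+r_{q,k},\qquad\bigl\|\max_k|r_{q,k}|\bigr\|_p\le C\epsilon_\ell
\end{equation}
for $q=0,1,2$. Indeed, the left-hand side of the identity equals
\[
(\psi_{q+1,k}\,\delta v_k-\partial_k\psi_{q+1,k})\,v_k^{\otimes q}-\psi_{q+1,k}\,\partial_k(v_k^{\otimes q}).
\]
We now set
\[
\Theta_{q,j}=\sum_k\Gamma_{jk}\,\psi_{q,k}\,v_k^{\otimes q},\qquad\xi_j^+=\Theta_{0,j},\qquad v_j^+=\Theta_{1,j},\qquad\partial_j^+=\langle v_j^+,\nabla\rangle,
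\]
where $+$ marks the objects of level $\ell+1$. Thus $V^+=V\Psi_1\Gamma^\top$. By Lemma~\ref{lem:tame}, (P1) holds and $\xi^+$ is regular. By \eqref{eq:stein} and the first bound in \eqref{eq:gauss},
\begin{equation}\label{eq:remainder}
\mathcal R_{q,j}\coloneqq\delta\Theta_{q+1,j}-\Theta_{q,j}=\sum_k\Gamma_{jk}\,r_{q,k}\prec\epsilon_\ell.
\end{equation}
For $q=0$, this controls $\delta v_j^+-\xi_j^+$.

The field $V^+$ is a product of bounded constant matrices and diagonal matrices. The entries of the latter are functions of $(\xi_i^m,z_i^m)$ with $m\le\ell$. Hence
\[
|\partial_j^+v_j^+|\le C\max_{1\le m\le\ell}\max_i\bigl(|\partial_j^+\xi_i^m|+|\partial_j^+z_i^m|\bigr).
\]
Each derivative on the right is a linear form in $g_j$ whose coefficient vector is bounded and independent of $\Gamma$. It is therefore $\prec n^{-1/2}$.

\emph{Step 4: the speeds.} With $w_i$ a row of $W_0^{\ell+1}$, we have
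\[
\partial_j^+z_i^{\ell+1}=(w_i+\varsigma g_i)^\top Mg_j,\qquad M=\diag\sigma'(z)\,(\nabla z)\,V\Psi_1.
\]
Here $\|M\|_\op\le C$ and $M_{kk}=\beta\sigma'(z_k)\psi_{1,k}+O(\nu)$. By Step~1,
\[
\partial_j^+z_i^{\ell+1}-\beta^+\one_{i=j}\prec\epsilon_\ell,\qquad\text{where}\quad\beta^+=\frac{\varsigma\beta}{n_\ell}\sum_k\E[\sigma'(z_k)\psi_{1,k}].
\]
In the same way, $\partial_j^+\xi_j^+=g_j^\top M'g_j$, where $\|M'\|_\op\le C$ and $M'_{kk}=\psi_{1,k}\,\partial_k\psi_{0,k}$. So $\partial_j^+\xi_j^+-\alpha^+\prec\epsilon_\ell$, where
\[
\alpha^+=\frac1{n_\ell}\sum_k\E\Bigl[\psi_{1,k}\Bigl(\alpha\frac{\partial\psi_0}{\partial\xi}+\beta\frac{\partial\psi_0}{\partial z}\Bigr)(\xi_k,z_k)\Bigr].
\]
Both $\alpha^+$ and $\beta^+$ are bounded. To bound $\beta^+$ from below, note that $\psi_{q,k}=\delta(\psi_{q+1,k}v_k)+O(\epsilon_\ell)$ in $\rmL^p$, again by \eqref{eq:hyp}. Integrating by parts twice,
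\[
\E[\sigma'(z_k)\psi_{1,k}]=\beta\,\E[\sigma''(z_k)\psi_{2,k}]+o(1)=\beta^2\,\E\bigl[e^{-\xi_k^2}\sigma'''(z_k)^2\bigr]+o(1).
\]
We have $\|\xi_k\|_2\le\|\delta v_k\|_2+\epsilon_\ell\le C$. By Lemma~\ref{lem:spread}(ii) for layer $\ell$, the last expectation is at least $c$. Thus $\beta^+\ge c$.

We apply \eqref{eq:markov} to all the fields estimated in Steps~3 and~4. This proves \eqref{eq:hyp} at level $\ell+1$, except for the bound on $\mu_\vt$. From here on $\Gamma$ is fixed and no randomness is used.

\emph{Step 5: the neurons of an arbitrary network.} Let $\vt\in\B_R$ and $F=z_i^m(\vt)$ with $0\le m\le\ell$. For $q=1,2$, the product rule for $\delta$ gives
\[
\langle\nabla^qF,\delta\Theta_{q+1,j}\rangle=\delta Y_q+\langle\nabla^{q+1}F,\Theta_{q+1,j}\rangle,\qquad Y_q=\sum_k\Gamma_{jk}\psi_{q+1,k}\langle\nabla^qF,v_k^{\otimes q}\rangle v_k.
\]
Together with \eqref{eq:remainder}, this yields
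\begin{equation}\label{eq:twice}
\partial_j^+F=\langle\nabla^3F,\Theta_{3,j}\rangle+\sum_{q=1}^2\bigl(\delta Y_q-\langle\nabla^qF,\mathcal R_{q,j}\rangle\bigr).
\end{equation}
Define the field of linear maps
\begin{equation}\label{eq:Vq}
V_qw=\sum_kw_k\,v_k^{\otimes q}.
\end{equation}
It is $V^{\otimes q}$ composed with a constant isometry, so $V_q$ and $V_q^\top$ are tame. Since $Y_q=V\diag(g_j)\Psi_{q+1}V_q^\top\nabla^qF$, Lemma~\ref{lem:tame} gives $|Y_q|+|\nabla Y_q|\le C|\Gamma|_\infty$. By (G2), $\|\delta Y_q\|_p\le C\epsilon_\ell$. The terms with $\mathcal R_{q,j}$ are controlled by \eqref{eq:markov}, because $|\nabla^qF|\le C$. Finally, Lemma~\ref{lem:slow}, applied to $\vt$ and the matrix $V(y)$ of level $\ell$, gives
\[
|\langle\nabla^3F,\Theta_{3,j}\rangle|=|(Z_3^m\Psi_3g_j)_i|\le C\|Z_3^m\|_\op\le C\mu_\vt,
\]
with $\mu_\vt$ of level $\ell$. Hence \eqref{eq:twice} yields $\|\partial_j^+F\|_p\le Cn^{(K+3)/p}\epsilon_\ell$. Taking the maximum over the $O(n^2)$ triples $(m,i,j)$ costs a factor $Cn^{2/p}$, and the result is at most $\epsilon_{\ell+1}$.
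\end{proof}

We need two more properties of the weights. We write $W^{L+1}=A$.

\begin{lemma}\label{lem:weights}
With probability $1-O(e^{-cn})$, the following holds for all $1\le\ell\le L$. Every column of $W^{\ell+1}$ has norm at least $c$, and $|W_I^{\ell+1}W^\ell|^2\ge c\,\#I$ for every $I\subseteq\{1,\dots,n_\ell\}$.
\end{lemma}
\begin{proof}
Let $Y$ consist of $k$ independent centered Gaussian vectors with the same covariance $\Sigma\ne0$, and let $Y_0$ be deterministic. For $\lambda>0$,
\[
\E e^{-\lambda|Y_0+Y|^2}\le\det(\mathrm{Id}+2\lambda\Sigma)^{-k/2}\le(1+2\lambda\tr\Sigma)^{-k/2}.
\]
Taking $\lambda=1/(\varepsilon\tr\Sigma)$ shows that $|Y_0+Y|^2\le\varepsilon\,\E|Y|^2$ has probability at most $(4\varepsilon)^{k/2}$. For $\ell<L$, apply this to the entries of each column of $W^{\ell+1}$; for $\ell=L$ the first claim is an assumption. Then condition on $W^{\ell+1}$ and apply it to the $n_{\ell-1}$ columns of $Y=\varsigma W_I^{\ell+1}\Gamma^\ell$, for which $\E|Y|^2\ge c\,\#I$. For a small constant $\varepsilon$, a union bound over the $2^{n_\ell}$ sets $I$ concludes the proof.
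\end{proof}

\section{Proof of the stability theorem}\label{sec:stability}

We fix $\theta$ in the events of Proposition~\ref{prop:probes} and Lemma~\ref{lem:weights}. Their intersection is the event of Theorem~\ref{thm:main}, and the rest of the paper is deterministic. The properties we have obtained pass to the truncated network with $\ell$ hidden layers and output $z^{\ell+1}$. All statements below therefore hold for these truncations too. We proceed as follows.
\begin{enumerate}[(1)]
\item \emph{One line.} Finitely many derivatives at one point identify a neuron of one variable within a sum of arbitrarily many (Lemmas~\ref{lem:local} and~\ref{lem:global}).
\item \emph{Reduction.} The $\rmL^2$ error controls these derivatives along all the probes of the last hidden layer at once (Proposition~\ref{prop:reduction}).
\item \emph{Matching.} This matches the last hidden layers of the two networks (Proposition~\ref{prop:matching}).
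\item \emph{Induction.} The matched preactivations are the outputs of two networks with one layer fewer.
\end{enumerate}

\subsection{The one-dimensional case}
Let
\[
s_q(a,\beta,z)=a\beta^q\sigma^{(q)}(z)
\]
be the $q$-th derivative at $t=0$ of the neuron $a\sigma(z+\beta t)$. For $q\ge2$, it is invariant under a sign change of the neuron. Since $\sigma'''$ is integrable and all its derivatives are bounded, $\sigma^{(q)}$ tends to zero at $\pm\infty$ for every $q\ge3$.

\begin{lemma}\label{lem:local}
For every $M\ge1$ there are $Q_1\ge5$ and $\tau_1,C_1>0$ with the following property. If $a,\beta\in[1/M,M]$, $|z|\le M$ and $|(\tilde a,\tilde\beta,\tilde z)-(a,\beta,z)|\le\tau_1$, then
\[
|\tilde z-z|\le C_1\max_{5\le q\le Q_1}|s_q(\tilde a,\tilde\beta,\tilde z)-s_q(a,\beta,z)|.
\]
\end{lemma}
\begin{proof}
Suppose that $(\dot a,\dot\beta,\dot z)$ is in the kernel of $\D s_q(a,\beta,z)$ for all $q\ge5$, and let $f=\sigma^{(5)}$. By analyticity, the variation of $a\beta^5f(z+\beta t)$ vanishes for all $t$, that is,
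\[
(\dot a\beta+5a\dot\beta)f(z+\beta t)+a\beta(\dot z+\dot\beta t)f'(z+\beta t)=0.
\]
If $(\dot\beta,\dot z)\ne0$, the analytic function $f$ is then a polynomial or an exponential. This is impossible, since $f$ is nonzero and vanishes at $\pm\infty$. Hence $\dot\beta=\dot z=0$, and then $\dot a=0$. By compactness, there is $Q_1$ such that $(s_q)_{5\le q\le Q_1}$ has an injective differential at every point of the given compact set. Taylor's theorem gives the claim.
\end{proof}

\begin{lemma}\label{lem:global}
For every $M\ge1$ and $\varepsilon>0$ there are $Q\ge5$ and $\kappa>0$ with the following property. Let $a,\beta\in[1/M,M]$ and $|z|\le M$. Let $(a_i,\beta_i,z_i)$ be any finite family of real triples with $|a_i|\le M$ and $\sum_i\beta_i^2\le M$. If
\[
\Bigl|\sum_is_q(a_i,\beta_i,z_i)-s_q(a,\beta,z)\Bigr|\le3\kappa\qquad\text{for }5\le q\le Q,
\]
then some $(\beta_i,z_i)$ is within distance $\varepsilon$ of $(\beta,z)$ or of $-(\beta,z)$.
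\end{lemma}
\begin{proof}
Suppose that there is a sequence of counterexamples with $Q\to\infty$ and $\kappa\to0$. After sign changes, reordering and padding with zeros, we have $\beta_1\ge\beta_2\ge\dots\ge0$, so that $\beta_i\le\sqrt{M/i}$. Pass to a subsequence along which each parameter converges, allowing $z_i\to\pm\infty$. The sums converge by dominated convergence, and the terms with $\beta_i\to0$ or $|z_i|\to\infty$ disappear. None of the limit pairs $(\beta_i,z_i)$ equals the limit of $(\beta,z)$.

Move all terms to one side, merge equal pairs and discard zero coefficients. The term of $(\beta,z)$ survives. We obtain a nonempty family of distinct pairs $(\beta_i,z_i)\in(0,\infty)\times\R$ and numbers $c_i\ne0$ such that
\[
\sum_i|c_i|\beta_i^2<\infty,\qquad\sum_i\beta_i^2<\infty,\qquad\sum_ic_i\beta_i^q\sigma^{(q)}(z_i)=0\quad\text{for all }q\ge5.
\]
The series $\sum_ic_i\beta_i^3\sigma'''(z_i+\beta_it)$ converges uniformly on a strip and in $\rmL^1(\R)$. Its derivatives of order at least two vanish at $0$. It is thus affine and integrable, hence zero. Taking Fourier transforms,
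\[
\sum_ic_i\beta_i^2\,e^{\mathrm i\omega z_i/\beta_i}\varphi(\omega/\beta_i)=0\qquad\text{for all }\omega.
\]
The largest slope $\beta_*$ is attained finitely many times, and the other slopes are at most $\beta_*/\lambda_0$ for some $\lambda_0>1$. Divide by $\varphi(\omega/\beta_*)$. By Definition~\ref{def:activation}(iii), $\sum_{\beta_i=\beta_*}c_ie^{\mathrm i\omega z_i/\beta_*}\to0$ as $\omega\to+\infty$. The frequencies in this sum are distinct, so its mean square is $\sum_{\beta_i=\beta_*}c_i^2>0$. This is a contradiction.
\end{proof}

\subsection{Reduction to line slices}
Let $V$, $\beta$, $\nu$, $\mu_\vt$ belong to the system of probes for layer $L$. For a vector-valued function $F$, let $T_qF$ be the matrix field with columns $\nabla^qF[v_j,\dots,v_j]$. For $\vt\in\B_R$, with output matrix $A(\vt)$, put
\[
B(\vt)=\nabla z^L(\vt)\,V,\qquad S_q(\vt)=A(\vt)\diag\sigma^{(q)}(z^L(\vt))\,B(\vt)^{\odot q}.
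\]
The $j$-th column of $S_q$ is $\sum_is_q(a_i,B_{ij},z_i^L)$. This is the $q$-th derivative of the shallow network obtained by linearizing $z^L$ along the line $y+tv_j$. For $q\ge2$, $S_q$ is invariant under $G$. Note that $\|B(\vt)\|_\op\le C$ and $|\nabla B_{ij}(\vt)|\le C$.

\begin{proposition}\label{prop:reduction}
Let $q\ge5$ and $\eta>0$. Let $\vt,\vt'\in\B_R$ have any common output dimension, and put $U_q=S_q(\vt')-S_q(\vt)$. Then $\|U_q\|_2\le C_q|\vt'-\vt|$. Moreover, for $n$ large and every constant matrix $X$,
\begin{equation}\label{eq:reduction}
\|U_q\|_2\le C_{q,\eta}\bigl\|u_{\vt'}+X\bar z^L(\vt')-u_\vt\bigr\|_2+\eta\,|\vt'-\vt|+C_qn^{-4/5}|X|.
\end{equation}
\end{proposition}

The matrix $X$ is needed only for sign changes of rectifiers.

\begin{proof}
In Steps~1 and~2 we work at an arbitrary point of $\B_R$, to which $A$, $z=z^L$, $B$ and $\mu$ refer.

\emph{Step 1: variation of the shallow part.} By Lemma~\ref{lem:dot} and (P1), $|\dot B|+|\nabla\dot B|\le C\Delta$. The $j$-th column of $\dot S_q$ and its gradient are both bounded in norm by
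\[
C_q\sum_iB_{ij}^2\bigl(|\dot a_i|+|\dot z_i|+|\nabla\dot z_i|+|\dot B_{ij}|+|\nabla\dot B_{ij}|\bigr).
\]
The row sums and column sums of $(B_{ij}^2)$ are bounded. The Cauchy--Schwarz inequality therefore gives $|\dot S_q|+|\nabla\dot S_q|\le C_q\Delta$. Integrating along the segment from $\vt$ to $\vt'$,
\begin{equation}\label{eq:U-H1}
\|U_q\|_2+\|\nabla U_q\|_2\le C_q|\vt'-\vt|.
\end{equation}

\emph{Step 2: variation of the remainder.} Let $E_q=T_qu-S_q$. We claim that
\begin{equation}\label{eq:Edot}
|\dot E_q|\le C_q(\mu+\sqrt n\,\mu^2)\Delta.
\end{equation}
Write $Z_k=Z_k^L$, so that $Z_1=B$. By \eqref{eq:faa}, $E_q$ is a sum of terms $A^{(r)}Y$, where $A^{(r)}=A\diag\sigma^{(r)}(z)$, $Y=Z_{q_1}\odot\dots\odot Z_{q_r}$, and some $q_i\ge2$. We have
\[
\col(A^{(r)})\le C_q,\qquad\|A^{(r)}\|_\op\le C_q\sqrt n,\qquad|\dot A^{(r)}|\le C_q\Delta.
\]
Lemma~\ref{lem:slow} and \eqref{eq:H1} give $\|Y\|_\op\le C_q\mu$, so $|\dot A^{(r)}Y|\le C_q\mu\Delta$. Now let the dot fall on one factor of $Y$, say $Z_{q_1}$. We use Lemma~\ref{lem:slow} in each of three cases.
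\begin{itemize}
\item If $r=1$, then $|A^{(1)}\dot Z_q|\le C_q\sqrt n\,\mu^2\Delta$, since $q\ge5$.
\item If $r\ge2$, let $Y'$ be the product of the other factors. By \eqref{eq:H2}, the term is at most $C_q\col(Y')|\dot Z_{q_1}|$. This is at most $C_q\mu\Delta$ if $q_1\ge3$ or if $Y'$ has a factor of order at least two.
\item In the remaining case, $q_1=2$ and $Y'=Z_1^{\odot(q-2)}$. By \eqref{eq:H2}, the term is at most $C_q\col(Z_1^{\odot(q-3)})\,|Z_1\odot\dot Z_2|\le C_q\mu\Delta$.
\end{itemize}
This proves \eqref{eq:Edot}. Property (P3) holds at every point of the segment from $\vt$ to $\vt'$. By H\"older's inequality and Lemma~\ref{lem:dot},
\begin{equation}\label{eq:E}
\|E_q(\vt')-E_q(\vt)\|_2\le C_qn^{-3/10}|\vt'-\vt|.
\end{equation}

\emph{Step 3: removing the derivatives.} Let $F$ be scalar and let $P$ be an $\R^{n_L}$-valued polynomial of degree at most $m$. With $V_q$ as in \eqref{eq:Vq}, facts (G2) and (G3) give
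\[
|\E\langle T_qF,P\rangle|=|\E[F\,\delta^q(V_qP)]|\le C_q\|F\|_2\sum_{k\le q}\|\nabla^kP\|_2\le C_{q,m}\|F\|_2\|P\|_2.
\]
Hence $\|\Pi_mT_qF\|_2\le C_{q,m}\|F\|_2$. Summing squares over components extends this to vector-valued $F$. Take $F=u_{\vt'}+X\bar z^L(\vt')-u_\vt$. Then
\[
U_q=T_qF-\bigl(E_q(\vt')-E_q(\vt)\bigr)-XZ_q^L(\vt'),
\]
and $\|XZ_q^L(\vt')\|_2\le C_q|X|\,\|\mu_{\vt'}^2\|_2\le C_qn^{-4/5}|X|$. By (G3), $\|U_q\|_2\le\|\Pi_mU_q\|_2+m^{-1/2}\|\nabla U_q\|_2$. We insert \eqref{eq:U-H1} and \eqref{eq:E}, and take $m$ and then $n$ large.
\end{proof}

\begin{corollary}\label{cor:linear}
For every constant matrix $X$ with the appropriate number of columns,
\begin{enumerate}[(i)]
\item $\|X\diag\sigma^{(5)}(z^L)\,B(\theta)^{\odot5}\|_2\ge c|X|$;
\item $\|X\bar h^\ell\|_2\ge c|X|$ for $0\le\ell\le L$.
\end{enumerate}
\end{corollary}
\begin{proof}
The absolute row and column sums of $B(\theta)^{\odot5}-\beta^5\mathrm{Id}$ are at most $C\nu$, hence so is its operator norm. Now (i) follows from Lemma~\ref{lem:spread}(ii). Part (ii) is clear for $\ell=0$, and by truncation it suffices to treat $\ell=L$. Let $|X|=1$. Apply \eqref{eq:reduction}, without its additional matrix, to the networks with the hidden layers of $\theta$ and the outputs $0$ and $X\bar h^L$. With (i), this gives $c\le C_\eta\|X\bar h^L\|_2+\eta$. Take $\eta=c/2$.
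\end{proof}

\begin{lemma}[Sign changes of rectifiers]\label{lem:signs}
Let $\sigma$ be of rectifier type. Let $\theta'$ be obtained from $\tilde\theta\in\B_R$ by changing the signs of a set $I$ of neurons of the last hidden layer. Then $u_{\tilde\theta}=u_{\theta'}-A'_I\bar z^L(\theta')$ and
\[
|\tilde\theta-\theta'|\le C\sqrt{\#I}\le C\bigl(\|u_{\tilde\theta}-u_\theta\|_2+\Lambda|\theta'-\theta|\bigr).
\]
\end{lemma}
\begin{proof}
The identity follows from $\sigma(-t)=\sigma(t)-t$, and the first inequality from the definition of $\B_R$. Since $\bar z^L=W^L\bar h^{L-1}$, Lemma~\ref{lem:weights} and Corollary~\ref{cor:linear}(ii) give $c\sqrt{\#I}\le\|A_I\bar z^L\|_2$. As in \eqref{eq:forward}, both $\|A_I\bar z^L-A_I'\bar z^L(\theta')\|_2$ and $\|u_{\theta'}-u_\theta\|_2$ are at most $C\Lambda|\theta'-\theta|$. The triangle inequality concludes the proof.
\end{proof}

\subsection{From one line to one layer}
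Lemma~\ref{lem:global} matches neurons at a single input. The next lemma, proved in Appendix~\ref{sec:propagation}, extends a match from a set of positive measure to the whole space.

\begin{lemma}[Propagation of smallness]\label{lem:propagation}
For all $c_0,\varepsilon_0\in(0,1)$ there is $\varepsilon>0$, independent of $n$, with the following property. Let $F=z_i^L(\vt)\pm z_j^L(\vt')$ with $\vt,\vt'\in\B_R$. If $\gamma(|F|\le\varepsilon)\ge c_0$, then $\|F\|_2\le\varepsilon_0$.
\end{lemma}

\begin{proposition}[Matching the last hidden layer]\label{prop:matching}
For every $\eta\in(0,1)$ there are $Q$ and $C_\eta$ such that the following holds for $n$ large. Let $\tilde\theta\in\B_R$ and $U=(S_q(\tilde\theta)-S_q(\theta))_{5\le q\le Q}$. Then there is a signed permutation matrix $P$ such that
\[
\|Pz^L(\tilde\theta)-z^L\|_2\le C_\eta\|U\|_2+C\eta\,|\tilde\theta-\theta|,
\]
where $C$ does not depend on $\eta$.
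\end{proposition}
\begin{proof}
Write $z,B$ and $\tilde z,\tilde B$ for the last-layer quantities of $\theta$ and $\tilde\theta$. Let $\zeta=\tilde z-z$ and $D=|\tilde\theta-\theta|$, and let $U^j$ collect the $j$-th columns of the matrices in $U$. Define $\chi_j(y)\ge0$ by
\[
\chi_j^2=|\tilde a_j-a_j|^2+\zeta_j^2+|\nabla\zeta_j|^2+\sum_i(\tilde B_{ij}-B_{ij})^2.
\]
Integrating Lemma~\ref{lem:dot} along a segment shows that the vector $\chi=(\chi_j)_j$ satisfies $\|\chi\|_4\le CD$. For a small $\tau$ chosen below, call $j$ \emph{close} if $\|\chi_j\|_2\le\tau$, and \emph{far} otherwise. There are at most $CD^2/\tau^2$ far indices. We apply Lemmas~\ref{lem:local} and~\ref{lem:global} to the $j$-th column after projecting the output onto $a_j/|a_j|$; recall that $c\le|a_j|\le C$.

\emph{Step 1: close neurons.} Choose an integer $m\ge\eta^{-2}$, then $\varepsilon_1>0$ with $3^{m/2}(3\varepsilon_1)^{1/4}\le\eta$. Choose $M$ so large that $\gamma(|z_j|>M)\le\varepsilon_1$ and that $[1/M,M]$ contains $|a_j|$, $\beta/2$ and $2\beta$, for all $j$. Let $Q_1,\tau_1$ be given by Lemma~\ref{lem:local}. We will take $Q\ge Q_1$ and $\tau\le\min(\varepsilon_1,\tau_1^2)$. For a close index $j$, the set
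\[
\mathcal E_j=\{|z_j|\le M,\ \chi_j\le\sqrt\tau,\ \nu\le\beta/2\}
\]
has a complement of measure at most $\varepsilon_1+\tau+o(1)\le3\varepsilon_1$. Splitting $\zeta_j$ into $\Pi_m\zeta_j$ and the rest, (G3) gives
\begin{equation}\label{eq:outside}
\|\zeta_j\one_{\mathcal E_j^c}\|_2\le3^{m/2}(3\varepsilon_1)^{1/4}\|\zeta_j\|_2+m^{-1/2}\|\nabla\zeta_j\|_2\le2\eta\|\chi_j\|_2.
\end{equation}

For $i\ne j$, we have $|B_{ij}|\le\nu$. The contribution of neuron $i$ to the $j$-th column of $S_q(\tilde\theta)-S_q(\theta)$ has norm at most
\[
C_q\bigl(\chi_i|B_{ij}|^q+|\tilde B_{ij}-B_{ij}|\,|B_{ij}|^{q-1}+|\tilde B_{ij}-B_{ij}|^q\bigr).
\]
On $\mathcal E_j$, the sum of these terms over $i\ne j$ is at most $C_q(\nu\sum_iB_{ij}^2\chi_i+\nu\chi_j+\sqrt\tau\chi_j)$. Lemma~\ref{lem:local}, applied to the term $i=j$, thus gives on $\mathcal E_j$
\[
|\zeta_j|\le C_2\Bigl(|U^j|+\nu\sum_iB_{ij}^2\chi_i+(\nu+\sqrt\tau)\chi_j\Bigr).
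\]
Here $C_2$ depends on $\eta$ but not on $\tau$ or $Q$. We now fix $\tau$ so small that also $C_2\sqrt\tau\le\eta$, and that $2\tau$ is less than the constant in Lemma~\ref{lem:spread}(i). We sum the squares, using $\|B\odot B\|_\op\le C$ and $\|\nu\chi\|_2\le\|\nu\|_4\|\chi\|_4=o(1)D$. With \eqref{eq:outside}, we obtain
\begin{equation}\label{eq:close}
\Bigl(\sum_{j\text{ close}}\|\zeta_j\|_2^2\Bigr)^{1/2}\le C_2\|U\|_2+C\eta D.
\end{equation}

\emph{Step 2: far neurons.} We claim that there are $Q\ge Q_1$ and $\kappa>0$ such that, for every $j$,
\begin{equation}\label{eq:far}
\|U^j\|_2\le\kappa\quad\Longrightarrow\quad\|{\pm\tilde z_i}-z_j\|_2\le\eta\tau\quad\text{for some $i$ and some sign}.
\end{equation}
Choose a constant $M_0$ with $\gamma(|z_j|>M_0)\le1/10$, large enough that $|a_j|$, $\beta$, the $\tilde a_i$ and the columns of $\tilde B$ satisfy the bounds of Lemma~\ref{lem:global}. Let $\varepsilon\in(0,\beta/2)$, and let $Q\ge Q_1$ and $\kappa$ be given by that lemma for $M_0$ and $\varepsilon$.

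Suppose that $\|U^j\|_2\le\kappa$. On a set of measure at least $1/2$, we have $|z_j|\le M_0$, $|U^j|\le2\kappa$ and $\nu\le n^{-1/5}$. There, the $j$-th column of $S_q(\theta)$ differs from $s_q(a_j,\beta,z_j)$ by at most $C_q\nu\le\kappa$. By Lemma~\ref{lem:global}, this set is covered by the sets
\[
\mathcal F_{i,\pm}=\{|{\pm\tilde z_i}-z_j|\le\varepsilon,\ |\tilde B_{ij}|\ge\beta/2\}.
\]
Thus $\sum_{i,\pm}\gamma(\mathcal F_{i,\pm})\ge1/2$. Since $|\nabla\tilde B_{ij}|\le C$, there is a constant $r>0$ such that $|\tilde B_{ij}|\ge\beta/4$ on the $r$-neighborhood $\mathcal F_{i,\pm}^r$. As $\sum_i\tilde B_{ij}^2\le C$, each point lies in at most $C$ of these neighborhoods, so $\sum_{i,\pm}\gamma(\mathcal F_{i,\pm}^r)\le C$. One of the sets, call it $\mathcal F$, therefore has positive measure and satisfies $\gamma(\mathcal F^r)\le2C\gamma(\mathcal F)$.

Now $\Phi(t+r)/\Phi(t)\to\infty$ as $t\to-\infty$. So (G4) forces $\gamma(\mathcal F)\ge c_0$, for a constant $c_0$ that does not depend on $\varepsilon$. We may therefore take $\varepsilon$ as small as Lemma~\ref{lem:propagation} requires for $c_0$ and $\varepsilon_0=\eta\tau$. This proves \eqref{eq:far}.

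\emph{Step 3: the permutation.} Match each close $j$ with $+\tilde z_j$, and each far $j$ such that $\|U^j\|_2\le\kappa$ with a neuron given by \eqref{eq:far}. In both cases the error is at most $\tau$. By Lemma~\ref{lem:spread}(i), no neuron of $\tilde\theta$ is used twice. At most $\|U\|_2^2/\kappa^2$ indices remain. We match them arbitrarily with the unused neurons, each with error at most $C$ by \eqref{eq:regular}. This defines $P$. The squared errors of the far indices sum to at most
\[
C\frac{D^2}{\tau^2}(\eta\tau)^2+C\frac{\|U\|_2^2}{\kappa^2}.
\]
Together with \eqref{eq:close}, this proves the proposition.
\end{proof}

\subsection{From one layer to all layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We argue by induction on the number of hidden layers of the truncated network. With no hidden layer,
\[
\|u_{\tilde\theta}-u_\theta\|_2^2=\E[x_1^2]\,|\tilde A-A|^2+|\tilde s-s|^2,
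\]
and the claim holds. Assume it for $L-1$ hidden layers. The output matrix of that truncation is $W^L$, which has bounded operator norm. By Lemma~\ref{lem:signs}, the claim for it holds with exact symmetries only.

Let $\tilde\theta\in\B_R$ and $F=u_{\tilde\theta}-u_\theta$. Choose $\theta'\in G\cdot\tilde\theta$ with $|\theta'-\theta|=d_G(\theta,\tilde\theta)\eqqcolon D$. Let $\eta\in(0,1)$, and let $Q$ and $U$ be as in Proposition~\ref{prop:matching} for $\theta'$.

\emph{Step 1: the line slices.} We have $u_{\tilde\theta}=u_{\theta'}+X\bar z^L(\theta')$. Here $X=0$ for the sigmoidal type. For the rectifier type, $|X|\le C(\|F\|_2+\sqrt nD)$ by Lemma~\ref{lem:signs}, since $\Lambda\le C\sqrt n$. For every $\eta'>0$ and $n$ large, Proposition~\ref{prop:reduction} gives
\[
\|U\|_2\le C_{Q,\eta'}\|F\|_2+\eta'D.
\]
We take $\eta'$ small in terms of $\eta$. Proposition~\ref{prop:matching} then yields a signed permutation matrix $P$ with
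\begin{equation}\label{eq:layer}
\|U\|_2+\|Pz^L(\theta')-z^L\|_2\le C_\eta\|F\|_2+C\eta D.
\end{equation}

\emph{Step 2: the hidden layers.} Relabel the last hidden layer of $\theta'$ by $P$. Its preactivation $Pz^L(\theta')$ is the output of an $R$-bounded network with $L-1$ hidden layers. Apply the exact symmetry of the first $L-1$ layers given by the induction hypothesis. We obtain $\theta''\in G\cdot\tilde\theta$ whose parameters $(W^\ell,b^\ell)_{1\le\ell\le L}$ differ from those of $\theta$ by
\[
D_{\mathrm{hid}}\le C\|Pz^L(\theta')-z^L\|_2.
\]

\emph{Step 3: the output layer.} Let $\hat\theta\in\B_R$ have the hidden layers of $\theta$ and the output layer $(A'',s'')$ of $\theta''$. We use Corollary~\ref{cor:linear}(i), the first bound of Proposition~\ref{prop:reduction}, and $S_5(\theta'')=S_5(\theta')$. They give
\[
c|A''-A|\le\|S_5(\hat\theta)-S_5(\theta)\|_2\le\|S_5(\theta'')-S_5(\theta)\|_2+CD_{\mathrm{hid}}\le\|U\|_2+CD_{\mathrm{hid}}.
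\]
Also $|s''-s|=|\E F|\le\|F\|_2$.

By the definition of $D$ and by \eqref{eq:layer},
\[
D\le|\theta''-\theta|\le C_\eta\|F\|_2+C\eta D,
\]
where $C$ does not depend on $\eta$. Choosing $\eta$ with $C\eta\le1/2$ completes the induction.
\end{proof}

\section{Proof of the manifold structure and of convergence}\label{sec:manifold}

The map $\rho:\R^N\to\rmL^2$ is smooth, because each parameter derivative of $u_\vt(x)$ is bounded by a polynomial in $x$, locally uniformly in $\vt$.

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Since $\theta\in\B_{2K+2}$ and $R\ge2K+3$, the unit ball around $\theta$ lies in $\B_R$. On this ball the output matrices have operator norm at most $\Lambda$. By \eqref{eq:regular} and Lemma~\ref{lem:dot},
\begin{equation}\label{eq:derivatives}
\|\D\rho(\vt)[\dot\vt]\|_2\le C\Lambda|\dot\vt|,\qquad\|\D^2\rho(\vt)[\dot\vt,\dot\vt]\|_2\le C\Lambda|\dot\vt|^2.
\end{equation}
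As $G$ is a finite group of isometries, $d_G(\theta,\theta+t\dot\vt)=|t\dot\vt|$ for small $t$. Theorem~\ref{thm:main} therefore gives $\|\D\rho(\theta)[\dot\vt]\|_2\ge2c_1|\dot\vt|$ for some constant $c_1>0$. By \eqref{eq:derivatives}, there is $r=c_2/\Lambda\le1$ such that $\|\D\rho(\vt)-\D\rho(\theta)\|_\op\le c_1$ on the open ball $\mathcal O$ of radius $r$ around $\theta$. Hence, for $\vt,\vt'\in\mathcal O$,
\begin{equation}\label{eq:chart}
\|\D\rho(\vt)[\dot\vt]\|_2\ge c_1|\dot\vt|,\qquad\|u_{\vt'}-u_\vt\|_2\ge c_1|\vt'-\vt|.
\end{equation}
This proves (i), and shows that $\rho$ embeds $\mathcal O$ into $\rmL^2$. The second fundamental form of $\rho(\mathcal O)$ is the normal part of $\D^2\rho$, so its norm is at most $C\Lambda/c_1^2$.

Let $\vt\in\B_R$ with $\|u_\vt-u_\theta\|_2<c_3/\Lambda$. By Theorem~\ref{thm:main}, some $g\in G$ satisfies $|g\cdot\vt-\theta|\le Cc_3/\Lambda$. For the rectifier type, Lemma~\ref{lem:signs} bounds the number of sign changes in $g$ by $Cc_3^2$. So, if $c_3$ is small enough,
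\begin{equation}\label{eq:exact}
\text{an exact symmetry maps $\vt$ to within distance $r/4$ of $\theta$.}
\end{equation}
The set in (ii) is therefore an open subset of $\rho(\mathcal O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ngd}]
A best approximation $u_*=u_{\vt_*}$ exists, because the loss is coercive in $s$ and the other parameters range over a compact set. Both $u_*$ and $u_{\vt_0}$ are within distance $2c/\Lambda$ of $u_\theta$. The iteration commutes with exact symmetries. For $2c<c_3$, we may thus assume by \eqref{eq:exact} that $\vt_*$ and $\vt_0$ are within distance $r/4$ of $\theta$. Then $\vt_*$ is interior to $\B_R$, so $J_*^*(u_*-f)=0$ with $J_*=\D\rho(\vt_*)$. Moreover, $e_0\le r/2$, and $e_0\le2c/(c_1\Lambda)$ by \eqref{eq:chart}.

Suppose that $e_k\le e_0$. Then $\vt_k\in\mathcal O$, the matrix $J_k^*J_k$ is invertible, and
\[
\begin{split}
\vt_{k+1}-\vt_*={}&(J_k^*J_k)^{-1}J_k^*\bigl[J_k(\vt_k-\vt_*)-(u_{\vt_k}-u_*)\bigr]\\
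&-(J_k^*J_k)^{-1}(J_k-J_*)^*(u_*-f).
\end{split}
\]
By \eqref{eq:chart}, the operators $(J_k^*J_k)^{-1}J_k^*$ and $(J_k^*J_k)^{-1}$ have norms at most $1/c_1$ and $1/c_1^2$. By \eqref{eq:derivatives},
\[
e_{k+1}\le C\Lambda(e_k+\|f-u_*\|_2)e_k,
\]
which is at most $e_k/2$ if $c$ is small enough. The convergence follows by induction. Finally, any other best approximation also has a parameter vector within distance $r/4$ of $\theta$. That vector is an allowed initial point and a fixed point of the iteration, so it equals $\vt_*$.
\end{proof}

\section{Conclusion}

We proved that a small random perturbation makes a bounded deep network of proportional widths, with output weights of order one, stably identifiable among all bounded networks of its architecture. The estimate is linear and its constant does not depend on the width (Theorem~\ref{thm:main}). Near such a network, the bounded networks form a single smooth sheet. Its metric is bounded below by a constant, and its curvature and the basin of NGD are controlled by the norm of the output matrix (Theorems~\ref{thm:manifold} and~\ref{thm:ngd}).

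Some questions remain open. Our constants rely on compactness in one variable, and we have not estimated their dependence on the depth, the noise level or $R$. We do not know whether the bound on the competitor can be dropped when the error is smaller than the contribution of one neuron. Finally, Theorem~\ref{thm:ngd} describes NGD once the loss is below a threshold, and does not say whether that threshold is reached from a random initialization.

\appendix

\section{Proof of the propagation of smallness}\label{sec:propagation}

\begin{proof}[Proof of Lemma~\ref{lem:propagation}]
By \eqref{eq:regular}, $\|F\|_4\le C$ and $|\nabla^kF|\le C_k$ for $k\ge1$.

\emph{Step 1: from values to derivatives.} Let $H=\nabla^kF$ with $k\ge0$, let $\lambda>0$, and put $w=(\lambda^2+|H|^2)^{1/2}$. The Cauchy--Schwarz inequality gives
\[
\langle\nabla H,\nabla(H/w)\rangle\ge\frac{|\nabla H|^2}{w}-\frac{|H|^2|\nabla H|^2}{w^3}=\frac{\lambda^2|\nabla H|^2}{w^3}.
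\]
The expectation of the left-hand side is $\E\langle\delta\nabla H,H/w\rangle\le\|\delta\nabla H\|_2$. This is at most $C_k$, by (G2) with $p=2$ applied to each component of $H$. It follows that $\E[|\nabla H|^2\one_{|H|\le\lambda}]\le C_k\lambda$, and hence
\[
\gamma\bigl(|\nabla^kF|\le\lambda,\ |\nabla^{k+1}F|>\lambda^{1/4}\bigr)\le C_k\lambda^{1/2}.
\]
We apply this with $\lambda=\varepsilon^{4^{-k}}$ for $k=0,1,\dots$ in turn. Given an integer $k_1$ and $\varepsilon_1>0$, we conclude that, if $\varepsilon$ is small enough and $\gamma(|F|\le\varepsilon)\ge c_0$, then the set
\[
E=\{|\nabla^kF|\le\varepsilon_1\ \text{for all }0\le k\le k_1\}
\]
has measure at least $c_0/2$.

\emph{Step 2: from a point to a ball.} Let $y\in\R^d$ and $|v|=1$. We claim that $t\mapsto z^\ell(y+tv)$ extends holomorphically to a strip $|\operatorname{Im}t|<c$, with a derivative of Euclidean norm at most $C$. This is clear for $\ell=0$. If it holds for $\ell$, then $|\operatorname{Im}z_i^\ell|\le C|\operatorname{Im}t|$. After reducing $c$, all $z_i^\ell$ stay in the strip of Definition~\ref{def:activation}(i), and the chain rule gives the claim for $\ell+1$.

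Thus $f(t)=F(y+tv)$ is holomorphic on a fixed strip, with $|f'|\le C$. The functions with these properties and $|f(0)|\le1$ form a normal family. A sequence in this family whose derivatives at $0$ all tend to zero converges to zero locally uniformly. Consequently, for every $r>0$ there are $k_1$ and $\varepsilon_1$ such that $\max_{k\le k_1}|f^{(k)}(0)|\le\varepsilon_1$ implies $|f|\le\varepsilon_0/2$ on $[-r,r]$. For this choice, $|F|\le\varepsilon_0/2$ on $E^r$.

\emph{Step 3: from balls to the whole space.} By (G4), the complement of $E^r$ has measure at most $\Phi(-r-\Phi^{-1}(c_0/2))$. H\"older's inequality gives
\[
\|F\|_2\le\varepsilon_0/2+C\,\Phi\bigl(-r-\Phi^{-1}(c_0/2)\bigr)^{1/4}.
\]
We first choose $r$ so that the right-hand side is at most $\varepsilon_0$, then $k_1$ and $\varepsilon_1$ as in Step~2, and finally $\varepsilon$ as in Step~1. None of these choices depends on $n$.
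\end{proof}

\end{document}
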